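\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\st}{\mathsf{st}}

\begin{document}

\title{The competitive ratio of static pricing in networks of two sided queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching platform with $n$ regions is studied. Servers arrive in Poisson streams and queue until matched. They then move instantly to another region, or leave, according to fixed routing probabilities. Customers arrive at a rate that is concave and decreasing in the local price, and are lost if no server waits. The cost of a policy is the total discount it gives from the maximum prices, plus a multiple of the mean number of waiting servers. We ask how much one fixed price per region can lose against prices that react to the whole network.

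When the probability that a matched server returns to the same region is bounded away from one, the worst case ratio over all concave demand curves is $\Theta(\sqrt{\log n/\log\log n})$. More precisely, static prices that may give $a$ times the discount of a dynamic policy, $2\le a\le n$, need $\Theta(\sqrt{\log n/\log a})$ times its waiting in the worst case. For arbitrary routing, twice the discount and $O(\sqrt{\log n})$ times the waiting always suffice, and this order is tight for twice the discount. The upper bounds hold at every load.
\end{abstract}

\section{Introduction}

In the loss model of Vaze and Nair \cite{VN22}, servers join a queue at a fixed rate, and a posted price controls how quickly customers take them away. Every server is eventually matched. Pricing therefore decides only how large a discount is given and how long servers wait. Accordingly, \cite{VN22} judges a policy by how far its payoff falls below an unattainable top price. For linear demand and a wide enough price range, and with a relaxed objective, it finds that a static price is 2-competitive in this sense.

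On a ride hailing platform, a matched driver usually reappears elsewhere. A dynamic policy then has an option that is absent with one queue. It can use prices in one region to regulate the supply of another, so that the same idle driver serves as safety stock for many regions. We ask whether static pricing remains competitive in such a network, uniformly over concave demand curves. The ratio turns out to be unbounded, but it grows very slowly.

\noindent {\bf Prior Work:} The problem is one of service rate control in a Jackson network with convex costs. Structural results for such problems go back to \cite{WS87}. Static speeds are 2-competitive for one queue with quadratic cost \cite{WAT12}. For layered networks with costs $c_is^{\alpha_i}$, their ratio is bounded in terms of the cost functions alone \cite{VN19}, and \cite{Khanna26} obtains ratios independent of the network for more general topologies. Our lower bound shows that any guarantee independent of the network must restrict the cost functions or depend on them.

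Guarantees for static prices that are uniform over a class of demand curves are known for reusable resources \cite{BES19}, for single queues \cite{BE26}, and for closed vehicle sharing networks \cite{BFL16,ES26}. They concern the fraction of the optimal reward that is retained, and do not control the shortfall studied here. A different benchmark, the fluid optimum, is used in \cite{KR18,QV26}. Against it, static pricing is worse by an unbounded factor already for one queue. We know of no earlier bound on the shortfall ratio in networks that is uniform over demand curves, and of no example in which this ratio diverges.

\noindent {\bf Our Contributions:} We work with the original, unrelaxed objective of \cite{VN22}, with fixed routing and no travel times.

\subsubsection{Upper bounds}
Given any dynamic policy on any open network, we construct static prices with at most twice its discount in each region and $O(\sqrt{\log n})$ times its total queue length (Theorem~\ref{thm:general}). If return probabilities are at most $q<1$, then $a$ times the discount and $O_q(\sqrt{\log n/\log a})$ times the queue length suffice, for $2\le a\le n$ (Theorem~\ref{thm:returns}). This covers all feedforward networks, for which $q=0$.

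\subsubsection{Lower bound}
We construct a line of regions, with region dependent piecewise linear demand, and a dynamic policy for which this tradeoff cannot be improved (Theorem~\ref{thm:lower}). For fixed $q<1$, the worst case competitive ratio is thus $\Theta(\sqrt{\log n/\log\log n})$. For arbitrary routing, we determine it only up to a factor $\sqrt{\log\log n}$.

\section{Network loss model}

\subsection{Model and Preliminaries}

There are at most $n$ regions, where $n\ge2$. Servers enter region $i$ in a Poisson stream of rate $\gamma_i$. A server matched in $i$ immediately joins region $j$ with probability $R_{ij}$, and leaves with probability $R_{i0}$. The matrix $R$ is indexed by regions only. Every server eventually leaves, and the throughputs $\lambda=\gamma(I-R)^{-1}$ are positive.

At price $p_i\in[p_{i,\min},p_{i,\max}]$, customers reach region $i$ at rate $g_i(p_i)\ge0$. The function $g_i$ is continuous, strictly decreasing and concave. If $N_i$ servers wait there, matches occur at rate $r_i=g_i(p_i)\one\{N_i>0\}$.

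A \emph{policy} sets all prices as a function of the vector $N$ and of a countable memory, which is updated at arrivals and matches. We require a stationary regime with
\[
L:=\textstyle\sum_i\E[N_i]<\infty,
\]
and assume that some policy has one. Expectations refer to this regime. Flow balance gives $\E[r_i]=\lambda_i$.

Let $d_i(\mu)=p_{i,\max}-g_i^{-1}(\mu)$ be the discount that produces rate $\mu$, and put $d_i(\mu)=0$ for $\mu<g_i(p_{i,\max})$. Both $d_i(\mu)$ and $\mu d_i(\mu)$ are convex and non-decreasing. Define
\[
D_i=\E[r_id_i(r_i)],\qquad D=\textstyle\sum_iD_i .
\]
For a weight $w>0$, the payoff of the platform is
\[
\textstyle\sum_i\E[r_ip_i]-wL=\sum_i\lambda_ip_{i,\max}-(D+wL).
\]
The \emph{competitive ratio} is the infimum of $D+wL$ over static prices, divided by its infimum over all policies.

By Jackson's theorem \cite{Jackson57}, static prices with customer rates $\mu_i>\lambda_i$ give
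\begin{equation}\label{eq:static}
D_i^\st=\lambda_id_i(\mu_i),\qquad L^\st=\sum_i\frac{\lambda_i}{\mu_i-\lambda_i}.
\end{equation}
The best static prices are therefore found one region at a time.

\begin{remark}
In \cite{VN22}, the shortfall is measured from the price at which demand vanishes, which is at least $p_{\max}$. This adds the same non-negative constant to both costs, so our upper bounds carry over. In our lower bound the two benchmarks coincide.
\end{remark}

Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{Static prices from a dynamic policy}

Fix a policy and a number $a\ge2$. Put $u_i=r_i/\lambda_i-1$, so that $\E[u_i]=0$, and put $\phi_i=\bbP(N_i>0)$. Let $\cB=\{i:\phi_i>1/2\}$ be the set of \emph{busy} regions. Note that $|\cB|\le2L$. For $i\in\cB$, let $\eta_i\ge0$ be the smallest number with
\begin{equation}\label{eq:eta}
\E[(u_i-\eta_i)^+]\le\eta_i/(a-1).
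\end{equation}
Equality holds by continuity. We choose the static rates
\[
\mu_i=\lambda_i(1+\eta_i)\ \ (i\in\cB),\qquad \mu_i=\lambda_i/\phi_i\ \ (i\notin\cB).
\]
The second choice is the conditional mean rate, as in \cite{BES19}. If $\mu_i<g_i(p_{i,\max})$, we post $p_{i,\max}$ instead, which gives no discount and shortens the queue.

\begin{lemma}\label{lem:price}
We have $\mu_i\le g_i(p_{i,\min})$ and $\lambda_id_i(\mu_i)\le aD_i$ for every $i$.
\end{lemma}
\begin{proof}
Write $F(\mu)=\mu d_i(\mu)$. For $i\notin\cB$, we have $\mu_i=\E[r_i\mid N_i>0]$. Jensen's inequality gives $D_i\ge\phi_iF(\mu_i)=\lambda_id_i(\mu_i)$.

Let $i\in\cB$. If $\eta_i=0$, then $r_i=\mu_i$ almost surely and the claim is clear. Otherwise $\bbP(r_i>\mu_i)>0$, so $\mu_i<g_i(p_{i,\min})$. We may assume $F(\mu_i)>0$. A supporting line at $\mu_i$ then gives $F(\lambda_i(1+u))\ge b(u-x)^+$ for some $b>0$ and $x<\eta_i$, with equality at $u=\eta_i$. Since $\E[(u_i-x)^+]\ge\max\{-x,\eta_i/(a-1)\}$,
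\[
aD_i\ge b(\eta_i-x)=F(\mu_i)\ge\lambda_id_i(\mu_i).\qedhere
\]
\end{proof}

It remains to bound $L^\st$. Regions outside $\cB$ contribute at most $\sum_i2\phi_i\le2L$, so assume $\cB\ne\emptyset$. Order $\cB$ by increasing $\eta_i$ and let $m=\lfloor\log_2|\cB|\rfloor$. For $0\le k\le m$, let $S_k$ consist of the first $2^k$ regions, and let $\varepsilon_k=\max_{i\in S_k}\eta_i$. Then
\begin{equation}\label{eq:Sigma}
L^\st\le2L+\Sigma,\quad \Sigma:=\sum_{k=0}^m\frac{2^k}{\varepsilon_k},\quad\sum_{k=0}^m2^k\le4L .
\end{equation}
Our bounds on $\Sigma$ hold for any positive numbers $\eta_i$ satisfying \eqref{eq:eta}. Since $L<\infty$, they also show that the smallest such numbers are positive.

Let $H^k_{ij}$ be the probability that a route started at $i$ first meets $S_k$ at $j$, where the starting point counts. Let $Q^k=RH^k$. Splitting the visits to $j\in S_k$ according to the previous visit to $S_k$ gives
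\begin{equation}\label{eq:flow}
\lambda_j=\textstyle\sum_i\gamma_iH^k_{ij}+\sum_{i\in S_k}\lambda_iQ^k_{ij}.
\end{equation}

\section{Competitiveness of static pricing}

\subsection{Arbitrary routing}

\begin{theorem}\label{thm:general}
For every network and every policy, there are static prices with $D_i^\st\le2D_i$ for all $i$ and
\[
L^\st\le C\sqrt{\log n}\;L .
\]
In particular, the competitive ratio is $O(\sqrt{\log n})$.
\end{theorem}

\emph{Proof Sketch:} The regions in $S_k$ vary their rates by only $O(\varepsilon_k)$. The number of servers headed for a typical one of them must then fluctuate by about $1/\varepsilon_k$, even given a short description of the coarser levels. These fluctuations act like martingale increments across levels. Since queues are non-negative, a Riesz product turns them into the bound $L\ge c\Sigma/\sqrt{m+2}$. The full proof is in Appendix~\ref{app:general}.

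\subsection{Bounded return probability}

The \emph{return probability} of a network is the maximum, over $i$, of the probability that a server matched in $i$ ever joins $i$ again.

\begin{theorem}\label{thm:returns}
Let the return probability be at most $q<1$, and let $2\le a\le n$. For every policy, there are static prices with $D_i^\st\le aD_i$ for all $i$ and
\[
L^\st\le\frac{C}{(1-q)^3}\sqrt{\frac{\log n}{\log a}}\;L .
\]
\end{theorem}

\emph{Proof Sketch:} For large $a$, condition \eqref{eq:eta} is almost a speed limit. This lets us use weights as large as $a$, and so steps of size $\sqrt{\log a/\log n}$ in the product. However, \eqref{eq:eta} does not prevent slowdowns on rare events. We therefore move weight forward in time in such a way that slowing down never helps the policy. The full proof is in Appendix~\ref{app:returns}.

\section{A matching lower bound}

A \emph{line} is the network in which servers enter region $1$ at rate one, visit $1,\dots,n$ in order, and leave. Its return probability is zero.

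\begin{theorem}\label{thm:lower}
Let $n$ be a large enough power of two, and let $2\le a\le n$. There are concave piecewise linear demand curves on the line, a policy, and a number $\Gamma>0$ such that
\[
D\le\frac{\Gamma}{2a},\qquad L\le C\sqrt{\frac{\log a}{\log n}}\;\Gamma,
\]
while all static prices satisfy $D^\st+L^\st\ge\Gamma$. In particular, $D^\st\le aD$ forces $L^\st\ge c\sqrt{\log n/\log a}\;L$.
\end{theorem}

\emph{Proof Sketch:} The price at the midpoint of each dyadic interval is used to balance the stocks in its two halves. Discounts are more expensive at the midpoints of longer intervals. Static prices need a separate stock for each of the $\log_2n$ scales. The dynamic policy shares one stock among all scales, whose fluctuations add in squares. The full proof is in Appendix~\ref{app:lower}.

\begin{corollary}
Fix $q\in[0,1)$. Over all networks with at most $n$ regions and return probability at most $q$, all concave demand curves and all $w>0$, the worst competitive ratio is
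\[
\Theta\Big(\sqrt{\log n/\log\log n}\Big).
\]
\end{corollary}
\begin{proof}
For large $n$, use Theorem~\ref{thm:returns} with $a=(\log n)^{1/4}$. For the lower bound, round $n$ down to a power of two and use Theorem~\ref{thm:lower} with $a=\log_2n$ and $w=1$.
\end{proof}

{\it Discussion:} The upper bounds use the demand curves only through the convexity of $\mu d_i(\mu)$. They therefore also hold for gated static speeds in Jackson networks with bounded speeds and arbitrary continuous, convex, non-negative power functions that vanish at zero.

Three classical ideas enter the proofs. Riesz products are used as test functions, as in discrepancy theory \cite{Halasz81}. The construction for Theorem~\ref{thm:returns} is a randomized network version of the last passage paths for queues in series \cite{GW91}. The stocks in Theorem~\ref{thm:lower} form a multiplicative cascade \cite{KP76}.

\section{Conclusions}

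We extended the static pricing question of \cite{VN22} to networks with fixed routing. No constant guarantee holds over all concave demand curves, but the loss is at most of order $\sqrt{\log n}$. With bounded return probability, both the competitive ratio and the tradeoff between discount and waiting are determined up to constants. We do not know whether the factor $\sqrt{\log\log n}$ can be saved for arbitrary routing. Travel times and price dependent routing are not covered.

\onecolumn
\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Take $a=2$. By \eqref{eq:eta}, $\E|u_i|=2\E[u_i^+]\le4\eta_i$ for $i\in\cB$.

Fix $k$, and write $S,H,Q$ for $S_k,H^k,Q^k$. Given the state, assign each server in region $i$ independently to $j\in S$ with probability $H_{ij}$, and discard it with the remaining probability. Let $\hat X_j$ be the number assigned to $j$. The next lemma says that $|S|$ bits cannot describe $\hat X$ accurately.

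\begin{lemma}\label{lem:spread}
Let $\Xi$ be jointly distributed with $\hat X$ and take at most $2^{|S|}$ values. For $j\in S$, let $b_j$ and $Z_j>0$ be functions of $\Xi$ with $\E[Z_j]=1$ and $\E[\ln Z_j]\ge-1$. Then
\[
\sum_{j\in S}\E\big[Z_j|\hat X_j-b_j|\big]\ge|S|\,(c/\varepsilon_k-1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a network on $S$.} Put $\hat r_i(x)=\E[r_i\mid\hat X=x]$, $Q_{i0}=1-\sum_{j\in S}Q_{ij}$ and $e_0=0$, with $e_j$ the unit vectors. For bounded $F$, apply stationarity to the function $N\mapsto\E[F(\hat X)\mid N]$. This function is affine in the assignment law of each server. A match in $i\notin S$ therefore contributes nothing on average, because $H_{ij}=\sum_lR_{il}H_{lj}$ there. What remains is
\[
\E\Big[\sum_{j\in S}(\gamma H)_j\big(F(\hat X+e_j)-F(\hat X)\big)+\sum_{i\in S}\sum_{j\in S\cup\{0\}}\hat r_i(\hat X)Q_{ij}\big(F(\hat X-e_i+e_j)-F(\hat X)\big)\Big]=0 .
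\]
So the law of $\hat X$ is stationary for a network on $S$ with routing $Q$ and bounded rates $\hat r_i$. Moreover $\E|\hat r_i-\lambda_i|\le\lambda_i\delta$, where $\delta=4\varepsilon_k$.

Realize this chain as a stationary process $\hat X(t)$, and attach $\Xi$ through its conditional law given $\hat X=\hat X(0)$. Drive each edge $i\to j$, $j\ne i$, by its own planar Poisson process. A point causes a move if its height is at most $\hat r_iQ_{ij}$. Call a point \emph{nominal} if its height is at most $\lambda_iQ_{ij}$. External arrivals are also nominal. By \eqref{eq:flow}, the nominal rates into and out of $j$ both equal $\tilde\lambda_j=\lambda_j(1-Q_{jj})>0$.

\emph{Step 2: independent noise.} There is a set $J\subseteq S$ with $|J|\ge|S|/4$ such that each $j\in J$ sends at least half of its nominal outflow outside $J$, the exit included. To see this, take a uniformly random subset of $S$, and keep those members that send at least half of their outflow outside it. By symmetry, each $j$ is kept with probability at least $1/4$.

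Fix $\tau>0$. For $j\in J$, let $O_j$ count the nominal points in $(-T_j,0]$ on the edges from $j$ to outside $J$. Choose $T_j$ so that $\E[O_j]=\tau$; then $\tilde\lambda_jT_j\le2\tau$. Let $Y_j$ be $\hat X_j(-T_j)$, plus the nominal inflow, minus the nominal outflow of $j$ during $(-T_j,0]$. Then
\begin{equation}\label{eq:err}
\E|\hat X_j(0)-Y_j|\le2\tilde\lambda_jT_j\delta\le4\tau\delta .
\end{equation}
Order $J$ by decreasing $T_j$. The edges counted by $O_j$ touch no other member of $J$. Hence $O_j$ is independent of the vector formed by $Y_j+O_j$ and all earlier $Y_{j'}$. A Poisson law of mean $\tau$ has atoms at most $\tau^{-1/2}$. For every real $b$, it follows that
\[
\E\big[(1+|Y_j-b|)^{-1/2}\,\big|\,\text{earlier }Y_{j'}\big]\le\tau^{-1/4}+2\tau^{-1/2}\sum_{1\le l\le\sqrt\tau}l^{-1/2}\le5\tau^{-1/4}.
\]

\emph{Step 3: counting.} Multiply these bounds and sum over the possible values of $\Xi$ to get
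\[
\E\prod_{j\in J}(1+|Y_j-b_j|)^{-1/2}\le2^{|S|}(5\tau^{-1/4})^{|J|}\le(80\tau^{-1/4})^{|J|}.
\]
By Jensen's inequality, the average over $J$ of $\E\ln(1+|Y_j-b_j|)$ is at least $\ln(\sqrt\tau/6400)$. Let $Z'_j=\min(Z_j,1)$. Then $\E\ln Z_j'\ge\E\ln Z_j-\E Z_j\ge-2$. By Jensen's inequality again, the average of $\E[Z_j'(1+|Y_j-b_j|)]$ is at least $c_1\sqrt\tau$, where $c_1=e^{-2}/6400$. With \eqref{eq:err},
\[
\sum_{j\in S}\E\big[Z_j|\hat X_j-b_j|\big]\ge|J|\,(c_1\sqrt\tau-4\tau\delta-1).
\]
Taking $\sqrt\tau=c_1/(8\delta)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $s=(m+2)^{-1/2}$, $X^k_j=\sum_iN_iH^k_{ij}$ and $Z_i^{-1}=1$. We define signs $\xi^k_j$, $j\in S_k$, and weights $Z^k_i$ for $k=0,\dots,m$.

Let $\Xi_k$ list the $2^k-1$ signs of the levels below $k$. Let $b^k_j$ be a conditional median of $X^k_j$ given $\Xi_k$. Let $\xi^k_j=\pm1$ be the sign of $X^k_j-b^k_j$, with ties broken at random so that $\E[\xi^k_j\mid\Xi_k]=0$. Set
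\[
Z^k_i=Z^{k-1}_i-s\sum_{j\in S_k}H^k_{ij}\,\xi^k_j\,Z^{k-1}_j .
\]
On $S_k$ this reads $Z^k_j=(1-s\xi^k_j)Z^{k-1}_j$. Off $S_k$, induction gives $Z^k_i=R_{i0}+\sum_lR_{il}Z^k_l$. So every $Z^k_i$ is a deterministic convex combination of $1$ and the values on $S_k$. Since $\frac12\ln(1-s^2)\ge-s^2$, induction also gives
\[
Z^k_i>0,\qquad\E[Z^k_i]=1,\qquad\E[\ln Z^k_i]\ge-(k+1)s^2\ge-1 .
\]

Put $\Psi_k=\sum_i\E[N_iZ^k_i]\ge0$, so that $\Psi_{-1}=L$. As $Z^{k-1}$ and $b^k$ are functions of $\Xi_k$,
\[
\Psi_{k-1}-\Psi_k=s\sum_{j\in S_k}\E\big[Z_j^{k-1}|X^k_j-b^k_j|\big]\ge0 .
\]
Generate $\hat X$ at level $k$ with fresh randomness. Given $N$ and $\Xi_k$, the variable $\hat X_j$ has mean $X^k_j$ and variance at most $X^k_j$. Also $\sum_jZ_j^{k-1}X_j^k\le\sum_iN_iZ_i^{k-1}$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{j\in S_k}\E\big[Z_j^{k-1}|\hat X_j-X^k_j|\big]\le\sqrt{2^k\Psi_{k-1}}\le\sqrt{2^kL}.
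\]
These errors sum to at most $5L$, because $2^m\le2L$. By Lemma~\ref{lem:spread} and \eqref{eq:Sigma},
\[
L\ge\Psi_{-1}-\Psi_m\ge s\,(c\Sigma-9L).
\]
Thus $\Sigma\le C\sqrt{\log n}\,L$. Lemma~\ref{lem:price} and \eqref{eq:Sigma} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:returns}}\label{app:returns}

Realize the stationary network on the whole time axis. Region $i$ has its own planar Poisson process, whose points carry independent routing marks. A point causes a match if its height is at most $r_i$. The \emph{clock} $A_i$ consists of the times of the points of height at most $\lambda_i$.

In this appendix, a \emph{process} is a bounded function of the clocks that commutes with time shifts. It may depend on the future. For a process $f$, define
\[
\langle f\rangle_i=\E\int_0^1f(t)\,\big(\lambda_i\,dt-dA_i(t)\big),\qquad\|f\|=\E|f(0)|+\frac{\sup|f|}{a-1}.
\]

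\begin{lemma}\label{lem:dual}
Let $\rho_i\ge0$ and $U_i\ge0$ be processes, with $U_i$ Lipschitz in time and $U_i=0$ for $i\notin\cB$. Suppose that $\dot U_i=\rho_i-R_{i0}-\sum_lR_{il}\rho_l$ for all $i$. Then
\[
L\ge\sum_{i\in\cB}\big(\langle U_i\rangle_i-\lambda_i\eta_i\|U_i\|\big).
\]
\end{lemma}
\begin{proof}
Let $V=(I-R)^{-1}U$, so that $\dot V_i=\rho_i-1$. The stationary quantity $\sum_iV_iN_i$ has zero mean increment over $[0,1]$. External arrivals are independent of $V$, and contribute $\sum_i\gamma_i\E V_i=\sum_i\lambda_i\E U_i$. The routing mark of a match is independent of the preceding state and of all clocks. So a match in $i$ contributes $-U_i$ on average. If $M_i$ counts these matches, then
\[
L=\sum_i\E[\rho_iN_i]+\sum_i\E\int_0^1U_i\,(\lambda_i\,dt-dM_i).
\]
The first sum is non-negative. In the second, split the matches by height. Those up to $\lambda_i$ belong to $A_i$. Those in $(\lambda_i,\lambda_i(1+\eta_i)]$ belong to a Poisson stream of rate $\lambda_i\eta_i$ that is independent of $U_i$. The others have mean rate at most $\lambda_i\eta_i/(a-1)$, by \eqref{eq:eta}. Since $U_i\ge0$, the claim follows.
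\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:returns}]
\emph{Step 1: parameters.} Regions in $S_k\setminus S_{k-1}$ have \emph{level} $k$, where $S_{-1}=\emptyset$. Regions outside $S_m$ have level $m+1$. Put
\[
s=\frac{1-q}{2}\sqrt{\frac{\ln a}{\log_2(2n)}},\qquad\tau_k=\Big\lfloor\frac{1-q}{432\,\varepsilon_k}\Big\rfloor^2\ \ (k\le m),\qquad\tau_{m+1}=0 .
\]
Then $s\le(1-q)/2$ and $(1+s^2)^{m+1}\le a$.

Let $\pi_k$ be the probability that a Poisson variable of mean $\tau_k$ equals $\tau_k$. This probability decreases with the mean, so $\pi_k$ is non-decreasing in $k$. Stirling's formula gives $\tau_k\pi_k\ge\sqrt{\tau_k}/3$.

For $j$ of level $k$, let $T_j=\tau_k/\lambda_j$. Let $\xi_j(t)$ be $\one\{A_j(t-T_j,t]\le\tau_k\}$ minus its mean. One extra point in the window lowers this indicator with probability $\pi_k$. The Mecke formula for Poisson processes therefore gives
\begin{equation}\label{eq:mecke}
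\langle\xi_j(\cdot+\theta)\rangle_j=\lambda_j\pi_k\one\{0\le\theta<T_j\}.
\end{equation}
Define
\[
\cI_jf(t)=s\int_t^{t+T_j}f,\qquad\cC_jf(t)=(1-s)f(t)+sf(t+T_j).
\]
We always take $\cC_jf-f$ as the version of the derivative of $\cI_jf$.

\emph{Step 2: construction.} We define processes $P^k_i$ for $k=0,\dots,m$, and put $\rho^k_i=1-\sum_{k'\le k}\dot P^{k'}_i$, with $\rho_i^{-1}=1$. At the exit, $P^k_0=0$ and $\rho^k_0=1$. A bar denotes the average over the next stop, the exit included; for example $\bar\rho^k_i=\sum_{l\ge0}R_{il}\rho^k_l$. For $j$ of level $k$, let
\[
f_j=\bar\rho^{k-1}_j,\qquad h_j=\xi_j\,f_j\,\one\{f_j\le2a\}.
\]
Set
\[
P^k_i=\begin{cases}0,&i\text{ of level below }k,\\ \frac12\cI_i(f_i-h_i),&i\text{ of level }k,\\ \cC_i\bar P^k_i,&i\text{ of level above }k.\end{cases}
\]
Routes are finite, so the last line has a unique bounded solution, obtained by iteration. It shows that $\bar P^k_i$ is a deterministic non-negative combination of time shifts of the $P^k_j$ with $j$ of level $k$. The total weight on $j$ is $Q^k_{ij}$. By induction, $P^k$ and $\rho^k$ depend only on the clocks in $S_k$. In particular, $f_j$ is independent of $A_j$, and $h_j$ has mean zero given all clocks other than $A_j$.

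By linearity, $\rho^k_i=\cC_i\bar\rho^k_i$ for $i\notin S_k$. Such a $\rho^k_i$ is therefore a deterministic convex combination of $1$ and of shifts of the $\rho^k_j$, $j\in S_k$. On $S_{k-1}$ we have $\rho^k=\rho^{k-1}$. For $j$ of level $k$ we have $\rho^{k-1}_j=\cC_jf_j$, and so
\begin{equation}\label{eq:rho}
\rho^k_j(t)=(1-s)f_j(t)+\tfrac s2(f_j-h_j)(t)+\tfrac s2(f_j+h_j)(t+T_j).
\end{equation}

We claim that, for all $l$, $k$ and $\theta$, and for every region $i$ of level $k'\le m$,
\begin{equation}\label{eq:inv}
0\le\rho^k_l\le4a,\qquad\E\rho^k_l=1,\qquad\E[(\rho^k_l)^2]\le(1+s^2)^{k+1},\qquad|\langle\rho^k_l(\cdot+\theta)\rangle_i|\le\tfrac s2\lambda_i\pi_{k'} .
\end{equation}
All four properties survive shifts and convex combinations. So it suffices to check them inductively in \eqref{eq:rho}.
\begin{itemize}
\item The first holds because $f_j$ and $f_j\pm h_j$ lie in $[0,4a]$.
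\item Given the process $f_j$, the term $\frac s2(h_j(t+T_j)-h_j(t))$ has mean zero. Its second moment is at most $s^2\E[f_j^2]$. This gives the second and third.
\item For the fourth, if $i\ne j$, the terms in $h_j$ contribute zero. If $i=j$, the terms in $f_j$ contribute zero, and \eqref{eq:mecke} bounds the others.
\end{itemize}
Since $\E[f_j^2]\le a$, we also get $b_j:=\E[f_j\one\{f_j\le2a\}]\ge1/2$.

For $i$ of level $k\le m$, let
\[
O_i=\tfrac12\cI_i(f_i+h_i),\qquad U_i=O_i+\sum_{k'=k}^m\bar P^{k'}_i .
\]
Let $U_i=0$ at level $m+1$. All these terms are non-negative. By \eqref{eq:rho}, $\dot O_i=\rho_i^m-f_i$, while the sum has derivative $f_i-\bar\rho^m_i$. At level $m+1$ we have $\rho^m_i=\bar\rho^m_i$. So $\dot U_i=\rho^m_i-\bar\rho^m_i$ for all $i$, and Lemma~\ref{lem:dual} applies.

\emph{Step 3: accounting.} Fix $j$ of level $k\le m$. It contributes $O_j$ to $U_j$. It also contributes shifts of $P^k_j$, of total weight $Q^k_{ij}$, to $U_i$ for each $i\in S_k$. Put
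\[
G_j=\tfrac12sb_j\tau_k\pi_k\ge s\sqrt{\tau_k}/12 .
\]
From \eqref{eq:mecke}, the last bound in \eqref{eq:inv}, and the monotonicity of $\pi_k$,
\[
\langle O_j\rangle_j=G_j,\qquad\langle P^k_j(\cdot+\theta)\rangle_j\ge-G_j,\qquad\langle P^k_j(\cdot+\theta)\rangle_i\ge-\tfrac{s^2}{4}T_j\lambda_i\pi_k\ge-s\frac{\lambda_i}{\lambda_j}G_j\quad(i\in S_k\setminus\{j\}).
\]
Both $\|O_j\|$ and $\|P^k_j\|$ are at most $\frac12sT_j\big(1+\frac{4a}{a-1}\big)\le\frac92sT_j$. We have $Q^k_{jj}\le q$, and $\sum_{i\in S_k}\lambda_iQ^k_{ij}\le\lambda_j$ by \eqref{eq:flow}. Also $\eta_i\le\varepsilon_k$ on $S_k$. Hence the contribution of $j$ to the bound of Lemma~\ref{lem:dual} is at least
\[
(1-q-s)G_j-9s\varepsilon_k\tau_k\ge\frac{(1-q)s}{48}\sqrt{\tau_k}.
\]
Level $k$ has at least $2^{k-1}$ regions. Summing and using \eqref{eq:Sigma},
\[
L\ge\frac{(1-q)s}{96}\Big(\frac{1-q}{432}\,\Sigma-4L\Big).
\]
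Thus $\Sigma\le CL/((1-q)^2s)$. Lemma~\ref{lem:price} and \eqref{eq:Sigma} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
In this appendix $n=2^m$, with $m$ larger than an absolute constant. Put
\[
\ell=n^2,\qquad\Lambda=n\ell,\qquad\nu=\log_2(10a),\qquad\kappa'=64m,\qquad\kappa=\sqrt{24\nu\kappa'} .
\]
Then $2\le\nu\le2m$ and $24\nu\le\kappa\le\kappa'$. We describe the policy by its rates, which lie in $[0,2n]$. It runs in cycles that start at $x^*=(\ell,\dots,\ell)$. Each cycle has a balancing phase and a reset phase.

\emph{Step 1: the balancing phase.} For a dyadic interval $I=(i,j]\subseteq(0,n]$, let $G_I=\sum_{l\in I}N_l$. If $|I|\ge2$, let $v$ be its midpoint, and put
\[
I'=(i,v],\qquad I''=(v,j],\qquad y_I=(G_{I'}-G_{I''})/G_I .
\]
Add a root index $o$, regarded as containing every interval, with $G_o=\Lambda$ and $y_o=G_{(0,n]}/\Lambda-1$. There are $n$ variables $y_I$ in all. The phase ends at the first time $\sigma$ at which some $|y_I|$ exceeds $1/2$. Before $\sigma$, each half holds between $1/4$ and $3/4$ of the stock of its parent. So every $N_l\ge n/2$.

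Let $K\ge1$ be an absolute constant, fixed below. Put $\psi(y)=K\kappa\,\mathrm{sgn}(y)$ for $|y|\le1/4$, and $\psi(y)=K\kappa'\,\mathrm{sgn}(y)$ otherwise. With $r_0=1$ the arrival rate, define the rates from the top down by
\[
r_n=1+\frac{\psi(y_o)}{\Lambda},\qquad r_v=\frac{G_{I''}r_i+G_{I'}r_j+\psi(y_I)/2}{G_I}.
\]
The stocks $G_{I'}$ and $G_{I''}$ have drifts $r_i-r_v$ and $r_v-r_j$. The first order drift of each $y_I$ is therefore $-\psi(y_I)/G_I^2$, also for $I=o$. By induction and a geometric sum,
\begin{equation}\label{eq:rates}
|r_i-1|,\ |r_v-1|,\ |r_j-1|\le\sum_{J\supseteq I}\frac{|\psi(y_J)|}{G_J}\le\frac{6}{G_I}\max_{J\supseteq I}|\psi(y_J)| .
\end{equation}
In particular, all rates lie in $[0,2]$.

Let $\cL$ be the generator, let $\theta\in\{\kappa,\kappa'\}$, and let $|\alpha|\le\nu$. At most three kinds of jumps affect $G_I^\alpha\cosh(\theta y_I)$. Along each, its second derivatives are $O(\theta^2G_I^{\alpha-2}\cosh(\theta y_I))$, because $\theta/G_I=O(m/n)$. Taylor's formula and \eqref{eq:rates} give
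\begin{equation}\label{eq:gen}
\cL\big[G_I^\alpha\cosh(\theta y_I)\big]\le G_I^{\alpha-2}\Big[(C_1\theta^2+12|\alpha|K\kappa')\cosh(\theta y_I)-\theta\,|\psi(y_I)\sinh(\theta y_I)|\Big].
\end{equation}
Here $C_1\ge1$ is absolute and does not depend on $K$. Fix $K=4C_1$.

\emph{Step 2: the phase is long.} The phase has finitely many states, and a run of arrivals ends it. So $\E\sigma<\infty$. Take $\alpha=0$ and $\theta=\kappa'$ in \eqref{eq:gen}. The right side is negative if $|y_I|>1/4$, and at most $e^{\kappa'/4}$ otherwise. Dynkin's formula for $\sum_I\cosh(\kappa'y_I)$ gives $\frac12e^{\kappa'/2}\le n+ne^{\kappa'/4}\E\sigma$. Hence $\E\sigma\ge n^{20}$. Write $\E_1[F]=\E[\int_0^\sigma F\,dt]/\E\sigma$ for averages over this phase.

\emph{Step 3: stocks are rarely small.} Let $\omega_I=(\ell|I|/G_I)^\nu$. Take $\theta=\kappa$ and $\alpha=2-\nu$ in \eqref{eq:gen}. Using $12\nu\kappa'=\kappa^2/2$ and $|\sinh|\ge\cosh-1$,
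\[
\cL\big[G_I^2\omega_I\cosh(\kappa y_I)\big]\le K\kappa^2\omega_I\big[1-\tfrac14\cosh(\kappa y_I)\big].
\]
With $\alpha=2$, the same holds with $\omega_I$ replaced by $1$, also for $I=o$. These test functions are non-negative, and are at most $\Lambda^2$ at $x^*$. Dynkin's formula and Step 2 give
\begin{equation}\label{eq:cosh}
\E_1[\omega_I\cosh(\kappa y_I)]\le4\E_1[\omega_I]+1,\qquad\E_1[\cosh(\kappa y_I)]\le5 .
\end{equation}
The two halves of $I$ have weights $\omega_I(1\pm y_I)^{-\nu}$. For $|y|\le1/2$, Taylor's formula and $\kappa\ge24\nu$ give
\[
\tfrac12\big[(1+y)^{-\nu}+(1-y)^{-\nu}\big]\le1+4\nu^2y^2e^{2\nu|y|}\le1+\frac{6\nu^2}{\kappa^2}\cosh(\kappa y)=1+\frac{\nu}{4\kappa'}\cosh(\kappa y).
\]
Let $W_k$ be the average of $\E_1[\omega_I]$ over the intervals of length $n/2^k$. By \eqref{eq:cosh}, $W_{k+1}+1\le(W_k+1)(1+\nu/\kappa')$. Since $W_0\le2^\nu$, we get $W_k\le(2^\nu+1)e^{\nu/64}\le4^\nu$ for all $k\le m$.

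Put $z_I=\ell|I|/(8G_I)$. On each level, the average of $\E_1[z_I^\nu]$ is at most $2^{-\nu}$. So the average of $\E_1[(z_I-1)^+]$ is at most $2^{-\nu}$, and that of $\E_1[z_I^2]$ is at most $1$.

For the midpoint $v$ of $I$, let $\delta_v=48K\kappa/(\ell|I|)$. Treat region $n$ as a second midpoint of $(0,n]$. Define
\[
\Gamma=\sum_{v=1}^n\frac1{\delta_v}=\frac{(m+1)\Lambda}{48K\kappa}\ge c\,\Lambda\sqrt{m/\nu}.
\]
By \eqref{eq:rates},
\[
\frac{(r_v-1-\delta_v)^+}{\delta_v}\le(z_I-1)^++\kappa'z_I\,\one\{|y_J|>1/4\text{ for some }J\supseteq I\}.
\]
By \eqref{eq:cosh} and the Cauchy--Schwarz inequality, the last term has level average at most $\kappa'\sqrt{10(m+1)}\,e^{-\kappa/8}$ under $\E_1$. This is at most $2^{-\nu}$, because $\kappa/8\ge\nu+\sqrt m$. Since $\delta_v$ is constant on each level,
\begin{equation}\label{eq:excess}
\sum_v\delta_v^{-2}\,\E_1\big[r_v(r_v-1-\delta_v)^+\big]\le4\cdot2^{-\nu}\,\Gamma .
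\end{equation}

\emph{Step 4: the reset phase.} Let $\Delta_j=\sum_{i\le j}(N_i-\ell)$. Use rate $2n$ in the first region $j$ with $\Delta_j>0$, if there is one, and rate zero elsewhere. That region is non-empty. The phase ends on reaching $x^*$.

A match lowers one positive $\Delta_j$ by one, and an arrival raises all of them by one. So
\[
\Phi=\sum_j\Delta_j^++2n\max_j\Delta_j^-
\]
satisfies $\cL\Phi\le-n$ and $\cL\Phi^2\le-2n\Phi+6n^2$ away from $x^*$. Initially $\Phi\le6n^4$. The phase therefore has mean length at most $6n^3$. Since $\sum_iN_i\le\Lambda+\Phi$, the integral of $\sum_iN_i$ over it has mean $O(n^7)$. The cycles are independent and identically distributed, so we have defined a policy with one bit of memory.

\emph{Step 5: the demand curves.} For $0\le\mu\le2n$, let
\[
d_v(\mu)=\mu/n^2+\delta_v^{-2}(\mu-1-\delta_v)^+ .
\]
Choose any $p_{v,\max}>d_v(2n)$, let $p_{v,\min}=p_{v,\max}-d_v(2n)$, and put $g_v(p)=d_v^{-1}(p_{v,\max}-p)$. This curve is concave, piecewise linear and strictly decreasing, and it vanishes at $p_{v,\max}$.

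The terms $\mu/n^2$ add at most $2$ to $D$, since $r_v\le2n$ and $\E[r_v]=1$. During a reset, discount accrues at rate $O(n^8)$, because $1/\delta_v\le\Lambda$. As $\E\sigma\ge n^{20}$, resets add $o(1)$ to both $D$ and $L$. The renewal reward theorem and \eqref{eq:excess} give
\[
L\le2\Lambda\le C\sqrt{\nu/m}\;\Gamma,\qquad D\le4\cdot2^{-\nu}\Gamma+3\le5\cdot2^{-\nu}\Gamma=\frac{\Gamma}{2a},
\]
where we used $2^{-\nu}\Gamma\ge cn$.

Finally, consider a static rate $1+x$, $x>0$, in region $v$. By \eqref{eq:static}, it adds at least
\[
\delta_v^{-2}(x-\delta_v)+1/x\ge1/\delta_v
\]
to $D^\st+L^\st$. Summing over $v$ gives $D^\st+L^\st\ge\Gamma$.
\end{proof}

\end{document}
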